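\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Informed}{\textsc{InformedSeller}}

\title{Learning Exactly Truthful Auctions with Independent Items\\
Requires Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples a seller needs to learn a multi-item auction that is
exactly dominant-strategy truthful and earns almost as much as the best such
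auction. For independent item values, Gonczarowski and Weinberg showed that
polynomially many samples suffice if truthfulness may be approximate, and left
the exact version open. We prove that the exact version fails. With $m$ items and
two bidders, one additive and one additive subject to a downward-closed
constraint, inverse-polynomial accuracy requires $2^{m^{\Omega(1)}}$ samples. This
holds even if the learned auction is randomized and has to be truthful only on the
support of the true distribution. The proof uses the fact that a utility maximizer
responds to a perturbation of her type as she would to a payment. The same fact
gives a polynomial sample bound against a smoothed benchmark.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Advertising exchanges, online marketplaces and cloud providers sell many goods at
once to buyers whose values they do not know, and they tune their auctions on past
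data. The revenue of a learned auction is predicted on the assumption that buyers
bid honestly. This assumption is safest when the auction is \emph{dominant-strategy
incentive compatible} (DSIC), so that honest bidding is optimal whatever the others
do. If the auction is only $\varepsilon$-DSIC, a buyer may gain up to $\varepsilon$
by lying, and the predicted revenue need not be earned. It therefore matters
whether exact truthfulness costs the seller much additional data.

For a single item it does not, and the sample complexity is well
understood~\cite{cole,guo}. For several items with independent values, simple DSIC
auctions that earn a constant fraction of the optimum can be learned from
polynomially many samples~\cite{morgenstern,caidask}. This includes
\emph{constrained-additive} bidders, who add up their values over the best feasible
subset of what they receive. Some restriction on dependence is needed, since
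correlated items force exponentially many samples even with one buyer~\cite{dhn}.

The closest work is that of Gonczarowski and Weinberg~\cite{gw}. They treat
independent items and Lipschitz valuations, with additive, unit-demand and
constrained-additive bidders as leading examples. From polynomially many samples
they learn an approximately DSIC auction whose revenue is within $\varepsilon$ of
the best DSIC auction (their Theorem~11). They obtain exact truthfulness for one
bidder and for single-parameter bidders. They leave open whether Theorem~11 can be
strengthened to output an exactly DSIC auction, and pose their Open Problems~2
and~3 as a route to this. Brustle, Cai and Daskalakis~\cite{bcd} extend
approximately truthful learning to graphical models. For Bayesian truthfulness there
are general ways to make an approximate guarantee exact~\cite{covz}, but the Bayesian
and dominant-strategy optima differ~\cite{yao}. Recent revenue bounds for DSIC
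auctions~\cite{jpw} concern known distributions. We know of no earlier
superpolynomial lower bound for learning DSIC auctions with independent items.

The idea of our upper bound comes from contextual bandits. Agrawal and
Tulabandhula~\cite{at} observe that a user with context $\theta$, if paid
$\zeta\cdot\mu$ for choosing an arm with attributes $\mu$, acts like an unpaid user
with context $\theta+\zeta$. They use payments to imitate the random perturbations
that weaken the adversary in the smoothed analysis of Kannan et al.~\cite{kannan}.
In our lower bound, a similar effect works against the seller. Perturbations in one bidder's values act as
discounts that the seller cannot withhold. Random perturbations in the other
bidder's values then force the seller to keep granting these discounts in money.
We borrow the idea for Theorem~\ref{thm:smooth}, and use none of the regret or payment bounds of~\cite{at}.

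\textit{Main contributions:} First, we answer the learning question in the
negative. Already for one constrained-additive and one additive bidder with
independent items, learning an exactly DSIC auction to inverse-polynomial accuracy
takes $2^{m^{\Omega(1)}}$ samples (Theorem~\ref{thm:main}). The benchmark is the best
exactly DSIC auction, and the bound applies to every learner, not only to those that
repair an approximately truthful auction. Together with~\cite{gw}, this separates
exact from approximate truthfulness exponentially. Second, we note that random
payments restore a polynomial sample bound if the benchmark is smoothed
(Theorem~\ref{thm:smooth}). We do not settle the special case in which every bidder
is additive without constraints.

\section{Problem Statement}\label{sec:problem}

A seller has $m$ indivisible items and faces $n$ risk-neutral bidders. Bidder $i$
has private values $v_i\in[0,1]^m$ and a public, downward-closed family $\F_i$ of
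feasible bundles. A bundle $S$ is worth
$\max\{v_i(T):T\subseteq S,\ T\in\F_i\}$ to her, where
$v_i(T)=\sum_{j\in T}v_{ij}$. She is \emph{additive} if all bundles are feasible.\\

\noindent\textbf{Auction and incentive model:} An auction is a measurable map from
bid profiles $v$ to lotteries over disjoint bundles $(S_1,\dots,S_n)$ and expected
payments $p_i(v)$ of either sign. We may assume $S_i\in\F_i$. Indeed, replacing $S_i$
by its best feasible subset under the submitted bid preserves the utility of an
honest bid and cannot raise that of a false one. Let $x_{ij}(v)=\Pr[j\in S_i]$ and
$u_i(v)=v_i\cdot x_i(v)-p_i(v)$. We call the auction \emph{truthful} if it is
individually rational and DSIC:
\begin{equation}\label{eq:ic}
u_i(v)\ge0,\qquad u_i(v_i',v_{-i})\ge u_i(v)+(v_i'-v_i)\cdot x_i(v)
\qquad\text{for all }i,\ v,\ v_i'.
\end{equation}
It is \emph{truthful on a product set} if \eqref{eq:ic} holds for the profiles in
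that set. Adding two instances of \eqref{eq:ic} gives the usual monotonicity
condition
\begin{equation}\label{eq:mon}
(v_i'-v_i)\cdot\big(x_i(v_i',v_{-i})-x_i(v_i,v_{-i})\big)\ge0 .
\end{equation}

\noindent\textbf{Feedback model:} All $nm$ values are independent, with an unknown
joint distribution $D$. The learner knows the families $\F_i$ and sees independent
profiles drawn from $D$. It may be randomized, and its computation is unlimited.\\

\noindent\textbf{Learning objective:} Let $\Rev_D=\E_{v\sim D}\sum_ip_i(v)$, and let
$\OPT(D)$ be its supremum over truthful auctions. The learner should output a
truthful auction with $\Rev_D\ge\OPT(D)-\varepsilon$. The question is whether
$\mathrm{poly}(n,m,1/\varepsilon)$ samples suffice to do so with probability $0.99$.

\section{Construction and Guarantees}\label{sec:construction}

We first outline the argument. Bidder~1 decides whether to buy a package containing
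an item $A$. Her value for $A$ falls short of a base value by an amount $s$, which we
call her \emph{depth}. Given a discount $\theta$, she buys when $s\le\theta$. If the
package also contains a \emph{helper} item whose value is perturbed upwards by
$\beta$, she buys when $s\le\theta+\beta$. The perturbation acts as a payment.

The bid of bidder~2 selects one of exponentially many increasing sequences of
depths, together with a \emph{stage}. One helper leaves the package at each stage.
The noise in bidder~2's values will force any type that buys at one stage to buy at
the next. Each departing helper must therefore be replaced by a real discount, and
the discount advances along the sequence. In each sequence one depth never occurs.
A seller who knows which one can halt the advance there, but a learner cannot find
it. The depths near this gap are exponentially rare, so most of the work is to stop
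the learner from treating them as exceptions.

\subsection{The Hard Instances}

Fix a large integer $L$. Let $K=2L+4$, let $J$ be the power of two in $[8K,16K)$, and
let $\eta=L^{-2}$. A \emph{leaf} is a word $y\in\{1,2\}^L$, and leaves are ordered
lexicographically. A \emph{label} is a pair $\lambda=(y,k)$ of a leaf and a stage
$k\in[J]$. We also view $\lambda$ as a string of $B=L+\log_2J$ bits.\\

\noindent\textbf{Depths:} For a word $w\in\{1,2\}^\ell$ with $0\le\ell\le L$, let
$I_w=\sum_{i\le\ell}w_i4^{-i}+[0,4^{-\ell}]$. The two children of an interval are its
two middle quarters. The \emph{path} of a leaf $y$ consists of both endpoints of $I_w$
for every prefix $w$ of $y$, and the three points that cut $I_y$ into quarters. List
it as $0=s_0(y)<s_1(y)<\dots<s_K(y)=1$. With $\ell(k)=\min\{k,L,K+1-k\}$,
\[
s_k-s_{k-1}=4^{-\ell(k)}\cdot
\begin{cases}
y_{\ell(k)}, & 1\le k\le L,\\
1/4, & L<k\le L+4,\\
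3-y_{\ell(k)}, & L+4<k\le K.
\end{cases}
\]
Put $\mu_k=4^{-\ell(k)}/8$, $\beta_k(y)=s_k-s_{k-1}+\mu_k$ and $\beta_0=0$. The number
$\beta_k(y)$ depends on $y$ only through the digit $a=y_{\ell(k)}$, so we also write
$\beta_{k,a}$. Since $\beta_k\le17\mu_k$ and $\mu_{k-1}\le4\mu_k$,
\begin{equation}\label{eq:beta}
\beta_k<1,\qquad \beta_k+\beta_{k-1}\le85\mu_k .
\end{equation}
The unknown parameter is a vector $h$ with one entry $h_y\in\{1,2,3\}$ per leaf. To
draw a depth, choose a uniform leaf $y$ and a uniform index
$k\in\{0,\dots,K\}\setminus\{L+h_y\}$, and return $s_k(y)$. Let $\Sigma_h$ be the set
of possible results. The omitted point is interior to $I_y$, so it is not in
$\Sigma_h$.

\begin{lemma}\label{lem:theta}
For every $h$ there are numbers $\theta_k(y)\in[0,3/4]$, nondecreasing in $k\in[J]$
and in $y$, such that for $k\le K$ and $s\in\Sigma_h$,
\[
s\le\theta_k(y)+\beta_k(y)\quad\Longrightarrow\quad s\le\theta_{k+1}(y).
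\]
\end{lemma}
\begin{proof}
For $k\le L+4$ let $\theta_k=s_{\min\{k,L+h_y\}-1}$. For $L+5\le k\le K+1$, the point
$s_{k-1}$ is the right endpoint of $I_w$ for a prefix $w$ of $y$. Let $\theta_k$ be the
start of the last quarter of $I_w$. For larger $k$ let $\theta_k=3/4$. These numbers
are nondecreasing in $k$. They are nondecreasing in $y$ because the intervals at each
level lie in lexicographic order.

No point of any path lies in the open first or last quarter of any $I_w$. If
$k<L+h_y$, then $\theta_k+\beta_k=s_k+\mu_k$ and $\theta_{k+1}=s_k$, and the next point
of $\Sigma_h$ after $s_k$ is at least $2\mu_k$ away. If $L+h_y\le k\le L+4$, the next
point of $\Sigma_h$ after $\theta_k$ is $4^{-L}/2$ away, while
$\beta_k=\frac38 4^{-L}$. If $k\ge L+5$, then $\theta_k=s_{k-1}-2\mu_k$, so
$\theta_k+\beta_k<s_k$, and $(\theta_{k+1},s_k)$ is an open last quarter.
\end{proof}

\noindent\textbf{Messages:} We need to record bidder~1's decisions at all labels in a
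short vector, from which each decision can be read off linearly. For this we use the
standard fingerprinting method of communication complexity~\cite{kn}.

\begin{definition}
A function $\phi$ from labels to $\{0,1\}$ is \emph{simple} if there are positions
$i<i'$ and upward-closed sets of leaves $U_{k,a,a'}$ such that $\phi(y,k)=1$ exactly
when $y\in U_{k,y_i,y_{i'}}$.
\end{definition}

\begin{lemma}\label{lem:finger}
Let $d=L^{21}$. There are linear forms $F_\lambda$ on $\mathbb{R}^d$, with coefficients
in $[-1,1]$, such that every simple $\phi$ has a vector $\omega\in\{\pm1\}^d$ with
$|F_\lambda(\omega)-\phi(\lambda)|\le\eta$ for all $\lambda$. This remains true after
flipping up to two entries of $\omega$.
\end{lemma}
\begin{proof}
A \emph{tag} is a tuple $(k,w,i,i',a,a')$ with $i<i'$. The label $(y,k)$
\emph{matches} it if $w$ is a prefix of $y$, $y_i=a$ and $y_{i'}=a'$. Add a dummy tag
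that no label matches. There are $2^{O(L)}$ tags, and each label matches at most
$L^3$ of them. Give each tag $T$ a vector $\varphi_T\in\{\pm1\}^{L^{18}}$ so that
$|\varphi_T\cdot\varphi_{T'}|\le L^{10}/2$ whenever $T\ne T'$. Random vectors work,
since by Hoeffding's inequality each pair fails with probability at most
$2e^{-L^2/8}$. Split $\omega$ into $L^3$ blocks $\omega^{(j)}$ and set
\[
F_\lambda(\omega)=L^{-18}\sum_{j\le L^3}\ \sum_{T\text{ matched by }\lambda}
\omega^{(j)}\cdot\varphi_T .
\]
An upward-closed set is a disjoint union of at most $L$ sets defined by a prefix.
Hence there is a list of at most $4LJ\le L^3$ tags, of which each label $\lambda$
matches exactly $\phi(\lambda)$. Pad the list with dummies and use its vectors as the
blocks. The matching term, if there is one, contributes $1$. The at most $L^6$ other
terms contribute at most $\eta/2$ in absolute value. Each coefficient is at most
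$L^{-15}$ in absolute value, so two flips change the sum by less than $\eta/2$.
\end{proof}

\noindent\textbf{Items and feasible bundles:} The \emph{core} items are
\begin{itemize}
\item the label pairs $\{C_i^0,C_i^1\}$ for $i\in[B]$;
\item the message pairs $\{M_j^{+},M_j^{-}\}$ for $j\in[d]$;
\item the helpers $H_{k,a}$ for $k\in[K]$ and $a\in\{1,2\}$;
\item four further items $A$, $\bar A$, $G$ and $Z$.
\end{itemize}
If there are $r$ core items, add $r$ \emph{fillers}, so that $m=2r\le5L^{21}$. Write
$H_k(y)=H_{k,y_{\ell(k)}}$. For $\lambda=(y,k)$ let
\[
C_\lambda=\{C_i^{\lambda_i}:i\in[B]\},\qquad W_\lambda=\{H_i(y):k\le i\le K\}.
\]
There are two kinds of \emph{basic bundle with label $\lambda$}.
\begin{itemize}
\item A \emph{regular} bundle is specified by $z\in\{0,1\}$ and $\omega\in\{\pm1\}^d$
with
\begin{equation}\label{eq:adm}
F_{y,k-1}(\omega)-\eta\ \le\ z\ \le\ F_{y,k}(\omega)+\eta\qquad(F_{y,0}:=0).
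\end{equation}
It contains $C_\lambda$, $G$ and every $M_j^{\omega_j}$. It also contains
$\{A\}\cup W_\lambda$ if $z=1$, and $\bar A$ if $z=0$.
\item The \emph{default} bundle contains $C_\lambda$, $Z$, all $2d$ message items, and
$\{A\}\cup W_\lambda$.
\end{itemize}
Each basic bundle is padded to size exactly $r$ with the lowest-numbered fillers. The
family $\F_1$ consists of all subsets of basic bundles. It does not depend on $h$.
Bidder~2 is additive.\\

\noindent\textbf{Values:} Let $q\le1/(10m)$. We write $O^*(X)$ for a quantity of
absolute value at most $m^{c}X$, where $c$ is an absolute constant that does not depend
on $q$. Only finitely many such constants occur. We take $q=m^{-c_0}$ with $c_0$ larger
than all of them, so every $O^*(q)$ tends to $0$ as $L$ grows. Set
\[
\gamma=q^{20},\qquad\tau=q^{59},\qquad R=\tau/q,\qquad\delta=\tau/q^5,\qquad
\sigma=\tau/q^6,\qquad P=\tau/q^8 .
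\]
Bidder~2 has a uniformly random label $\lambda$. She values $C_i^0$ at $\frac14+\delta$
if $\lambda_i=1$, and at $\frac14-\delta$ otherwise. Her values for the message items
are independent and uniform on $[\frac14-\sigma,\frac14]$. She values every other item
at $\frac14$.

Bidder~1 has values $\bar v+b$, where $\bar v_A=\frac12+P$ and $\bar v_j=\frac12$ for
$j\ne A$. We call $b$ her \emph{type}. Its coordinates are independent, and each is zero
unless a row of Table~\ref{tab:dev} occurs. Rows that concern the same item are
mutually exclusive. This defines a product distribution $D_h$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Item $j$ & $b_j$ & Probability & Weight & Role in the proof\\
\midrule
any label item & $+\tau/q^3$ & $q^4$ & 0 & excludes wrong labels\\
$Z$ & $-\tau/q^2$ & $q^7$ & 0 & excludes the default bundle\\
$A$ & $-\tau s$ for a random depth $s$ & $q^9$ & 0 & hides $h$\\
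any core item but $G$, $Z$ & $-R$ & $\gamma$ & 1 & prevents discarding items\\
$H_{k,a}$ & $+\tau\beta_{k,a}$ & $\gamma^2$ & 2 & acts as a payment\\
$G$ & $-2R$ & $\gamma^2$ & 2 & fixes the price level\\
\bottomrule
\end{tabular}
\caption{Perturbations of bidder 1's values.}\label{tab:dev}
\end{table}

The \emph{weight} of a type is the total weight of its perturbations. From the table,
\begin{equation}\label{eq:prob}
\Pr[b=0]\ge1-2mq^4,\qquad \E\|b\|_1=O^*(q\tau),\qquad
\Pr[\text{weight}\ge3]=O^*(\gamma^3)=O^*(q\tau).
\end{equation}
Moreover, given perturbations on distinct items occur, with no others, with probability
at least half the product of their probabilities.\\

\noindent\textbf{Accounting:} Let $V=\frac34r+P+\delta\sum_i\lambda_i$. For every
outcome $(S_1,S_2)$,
\begin{equation}\label{eq:short}
V-\bar v(S_1)-v_2(S_2)=\frac{r-|S_1|}4+\frac{m-|S_1|-|S_2|}4+P\,\one[A\notin S_1]
+\delta\nu+\sum_{\text{message }j\in S_2}\Big(\frac14-v_{2j}\Big),
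\end{equation}
where $\nu$ counts the indices $i$ with $\one[C_i^0\in S_2]\ne\lambda_i$. Every term
on the right is nonnegative. Let $\Delta(v)$ be the expectation of \eqref{eq:short}
over the lottery at profile $v$. Call an outcome \emph{wasteful} if $S_1$ is not basic
or some item is unallocated. A feasible bundle that is not basic has fewer than $r$
items. Hence, for every label item $j\notin C_\lambda$,
\begin{equation}\label{eq:pen}
\Pr[\text{wasteful}]\le4\Delta,\qquad \Pr[A\notin S_1]\le\Delta/P,\qquad
\Pr[j\in S_1]\le\Delta/\delta .
\end{equation}
Define $\Loss_h=\E_{D_h}[\Delta+u_1+u_2]$. Revenue is welfare minus utility, so
\eqref{eq:prob} gives
\begin{equation}\label{eq:rev}
\Rev_{D_h}=\E V-\Loss_h+\E[b\cdot x_1]=\E V-\Loss_h+O^*(q\tau).
\end{equation}

\subsection{A Payment Scheme for the Informed Seller}

Fix $h$. Call a bid of bidder~2 \emph{ordinary} if it lies in her support. Call a type
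$b$ of bidder~1 \emph{ordinary} if it lies in her support under $D_h$ and has weight at
most $2$. For such a type, let
\[
z_b(y,k)=\one\big[\,\tau\theta_k(y)+b_A-b_{\bar A}+b(W_{y,k})\ge0\,\big].
\]
This is her choice between $\{A\}\cup W_{y,k}$, discounted by $\tau\theta_k(y)$, and
$\bar A$.

\begin{lemma}\label{lem:nested}
For ordinary $b$, the function $z_b$ is simple and nondecreasing in $k$.
\end{lemma}
\begin{proof}
At most two helpers are perturbed, so $b(W_{y,k})$ depends only on $k$ and two digits
of $y$. Since $\theta_k(y)$ is nondecreasing in $y$, the function $z_b$ is simple.

If no helper is perturbed upwards, then both $\theta_k(y)$ and $b(W_{y,k})$ are
nondecreasing in $k$. Otherwise exactly one helper $H_{i,a}$ is perturbed,
$b_{\bar A}=0$, and $b_A=-\tau s$ with $s\in\Sigma_h$. The expression defining $z_b$ can
then decrease only from stage $i$ to stage $i+1$, and only if $H_i(y)=H_{i,a}$. In that
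case $z_b(y,i)=1$ means $s\le\theta_i+\beta_i$, and Lemma~\ref{lem:theta} gives
$z_b(y,i+1)=1$.
\end{proof}

Take the vector that Lemma~\ref{lem:finger} provides for $z_b$. Flip at most two entries
so that it selects a most valuable item for $b$ in each message pair, and call the result
$\omega_b$. By Lemmas~\ref{lem:finger} and~\ref{lem:nested}, the pair
$(z_b(\lambda),\omega_b)$ satisfies \eqref{eq:adm} at every label. Define a basic bundle
$S_b(\lambda)$ with label $\lambda$ as follows. It is the default bundle if $b_Z=0$ and
either $b_G<0$ or $b$ vanishes outside the label items. Otherwise it is the regular
bundle given by $(z_b(\lambda),\omega_b)$. In both cases its message items do not depend
on $\lambda$.

\begin{algorithm}[ht]
\textbf{Input:} the vector $h$ and the bids $\bar v+b$ and $v_2$.\\
\If{$v_2$ is ordinary, with label $\lambda=(y,k)$}{
offer bidder 1 each basic bundle $S$ with label $\lambda$ at price
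$\bar v(S)-2R-\tau\theta_k(y)\one[A\in S]$.
}
\If{$b$ is ordinary}{
offer bidder 2, for each label $\lambda'$, the complement of $S_b(\lambda')$, charging
$\frac14+\delta$ for each $C_i^0$, $\frac14-\sigma$ for each message item, and $\frac14$
for each other item.
}
Give each bidder her best offer, or nothing if she prefers that. If both bids are
ordinary, break ties in favour of $S_b(\lambda)$ and its complement.
\caption{\Informed}\label{alg:informed}
\end{algorithm}

Using menus to handle bids outside the support is a standard device; compare~\cite{bcd}.

\begin{lemma}\label{lem:informed}
\Informed{} (Algorithm~\ref{alg:informed}) is a deterministic truthful auction with
$\Loss_h\le2R+\frac34\tau+O^*(q\tau)$.
\end{lemma}
\begin{proof}
Each bidder's offers depend only on the other bid, and she may decline them. So the
auction is truthful, provided that the two bundles are disjoint. If some bid is not
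ordinary, at most one bidder has offers. Suppose that both bids are ordinary.

An offer $S$ gives bidder~1 utility $2R+\tau\theta_k(y)\one[A\in S]+b(S)$. The pair
$(z_b(\lambda),\omega_b)$ maximizes this over all $(z,\omega)$, even if \eqref{eq:adm} is
ignored. The maximum is nonnegative, because with $z=0$ a type of weight at most $2$ has
$b(S)\ge-2R$. Now compare with the default bundle. If $b_G=0$, the default is no better,
since $b$ is nonpositive on $Z$ and on the message items. It is equally good if $b$
vanishes outside the label items. If $b_G=-2R$, then $b$ has no other perturbation of
positive weight, and the advantage of the default is within $\tau$ of $2R+b_Z$. This
advantage is positive if $b_Z=0$ and negative otherwise. So $S_b(\lambda)$ is a best offer
in every case.

Bidder~2 obtains the same nonnegative utility from the message items in all her offers.
The other items give her utility at most $0$, with equality at her own label. So the
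complement of $S_b(\lambda)$ is a best offer for her, and the bundles are disjoint.

It remains to bound the loss. We always have $u_1\le2R+\frac34\tau+\|b\|_1$. If $b$ is
not ordinary, then $\Delta+u_2\le m$, and this has probability $O^*(q\tau)$. If $b$ is
ordinary, \eqref{eq:short} gives
\[
\Delta+u_2=d\sigma\,\one[S_1\text{ is regular}]+P\,\one[A\notin S_1].
\]
The first event needs a perturbation outside the label items, so it has probability
$O^*(q^7)$. The second needs a positive depth or a perturbation $-R$, so it has
probability $O^*(q^9)$. Since $q^7\sigma=q^9P=q\tau$, the claim follows from
\eqref{eq:prob}.
\end{proof}

\subsection{The Lower Bound}

We begin with the way in which a random perturbation limits the seller.

\begin{lemma}\label{lem:blind}
Let an auction be truthful on the support of $D_h$, and fix a type of bidder~1 in that
support. The probability that bidder~2 receives a given message item, conditional on her
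label, differs by $O^*(q)$ between any two labels.
\end{lemma}
\begin{proof}
Let $j$ be the item, and fix all other values. By \eqref{eq:ic}, $u_2$ is convex in
$v_{2j}$ with subgradient $x_{2j}$. The average of $x_{2j}$ over $[\frac14-\sigma,\frac14]$
is therefore the difference of $u_2$ at the two endpoints, divided by $\sigma$. Changing
the label moves $v_2$ by at most $2B\delta$ in $\ell_1$, so by \eqref{eq:ic} it moves $u_2$
by at most $2B\delta$. The average thus changes by at most $4B\delta/\sigma=4Bq$. Now
average over the other message values.
\end{proof}

We next show that no auction does well on three instances that disagree at most leaves.
Let $h^1,h^2,h^3$ take three different values at every leaf of a set $Y$ with
$|Y|\ge\frac{31}{32}2^L$. In the next three lemmas we assume, for a contradiction, that
\begin{equation}\label{eq:assume}
\text{one auction is truthful on the support of each $D_{h^i}$ and has }
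\Loss_{h^i}\le2R+0.8\tau\text{ for each }i.
\end{equation}
For a type $b$ and a label $\lambda$, write $x(b,\lambda)$, $u(b,\lambda)$,
$x_2(b,\lambda)$ and $\Delta(b,\lambda)$ for the averages of $x_1$, $u_1$, $x_2$ and
$\Delta$ over bidder~2's message values. Inequalities \eqref{eq:ic} and \eqref{eq:mon} for
bidder~1, and \eqref{eq:pen}, survive this averaging. Let
$\bar\Delta(b)=\E_\lambda\Delta(b,\lambda)$. Call a nonnegative function of the label
\emph{negligible} if its mean is $O^*(q)$. Polynomially many functions with a common such
bound have a negligible sum.

With $\e_j$ the unit vector of item $j$, define the types
\[
t_0=-\frac{\tau}{q^2}\e_Z,\qquad
t_k(y)=t_0-\tau s_k(y)\,\e_A+\tau\beta_k(y)\,\e_{H_k(y)},\qquad
g=t_0-\tau\e_A-2R\,\e_G .
\]
We call $t_0$, and $t_k(y)$ for $y\in Y$ and $k\in[K]$, the \emph{path types}. They satisfy
$\|t-t_0\|_1\le2\tau$. Each instance omits a different point of the path of $y\in Y$, so any
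two consecutive path types lie in a common support. All other types used below lie in all
three supports. Every application of \eqref{eq:ic} and \eqref{eq:mon} below is therefore
legitimate.

\begin{lemma}\label{lem:structure}
Under \eqref{eq:assume}, $\E_{D_{h^i}}\Delta=O^*(\tau)$ for each $i$. Moreover, there is a
single negligible function $\xi$ such that, for every label $\lambda$:
\begin{itemize}
\item[(a)] $2R\,x_G(g,\lambda)\ge2R-\tau\xi(\lambda)$;
\item[(b)] $x_A(t_0,\lambda)\ge1-\xi(\lambda)$;
\item[(c)] for every path type, with probability at least $1-\xi(\lambda)$ the bundle $S_1$
has the same core items as a regular bundle with label $\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The price level.} Type $g$ has probability at least
$q^7q^9\gamma^2/(2K)=q^{56}/(2K)$, and the loss is at most $3R=3q^{58}$. So
$\bar\Delta(g)=O^*(q^2)$. Every basic bundle contains $G$ or $Z$, so
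$x_G(g,\lambda)+x_Z(g,\lambda)\ge1-4\Delta(g,\lambda)$. Type $0$ can bid $g$, and therefore
\begin{equation}\label{eq:level}
u(0,\lambda)\ \ge\ \frac{\tau}{q^2}\,x_Z(g,\lambda)+2R\,x_G(g,\lambda)
\ \ge\ 2R-8R\,\Delta(g,\lambda)+\frac{\tau}{2q^2}\,x_Z(g,\lambda).
\end{equation}
On the other hand, for each instance,
\begin{equation}\label{eq:budget}
\E\Delta+(1-2mq^4)\,\E_\lambda u(0,\lambda)\le2R+0.8\tau .
\end{equation}
Together these give $\E\Delta=O^*(\tau)$ and $\E_\lambda x_Z(g,\lambda)=O^*(q^2)$. Hence
$\E_\lambda[1-x_G(g,\lambda)]=O^*(q^2)$, which proves (a) because $R=\tau/q$.

\emph{The start of the path.} Type $t_0$ has probability at least $q^7/2$. So
$\bar\Delta(t_0)/P=O^*(q)$, and (b) follows from \eqref{eq:pen}.

\emph{Wrong labels.} For a label item $j$ let $b^j=(\tau/q^3)\e_j$. This type has probability
at least $q^4/2$, so $\Delta(b^j,\lambda)/\delta$ is negligible. Let $t$ be any type in one of
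the supports with $\|t\|_1\le2\tau/q^2$. If $j\notin C_\lambda$, then \eqref{eq:mon} for $t$
and $b^j$, followed by \eqref{eq:pen}, gives
\[
x_j(t,\lambda)\le x_j(b^j,\lambda)+2q\le\Delta(b^j,\lambda)/\delta+2q .
\]
Summing over $j$, the probability that $t$ receives a label item outside $C_\lambda$ is at
most a negligible function $\xi_1(\lambda)$ that does not depend on $t$.

\emph{The default bundle.} For a path type $t$, the vector $t-g$ equals $2R\,\e_G$ plus a
vector of $\ell_1$-norm at most $3\tau$. So \eqref{eq:mon} gives
$x_G(t,\lambda)\ge x_G(g,\lambda)-2q$. Thus $\Pr[G\notin S_1]$ is at most a negligible
function $\xi_2(\lambda)$ that does not depend on $t$.

\emph{Discarded items.} Call the following pairs the \emph{required pairs} of $\lambda$: the
label pairs, the message pairs, $\{A,\bar A\}$, and $\{H,\bar A\}$ for $H\in W_\lambda$. Every
basic bundle with label $\lambda$ meets all of them. No regular bundle, with any label,
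contains both items of one. For a required pair $\{j,j'\}$ let $t^-=t_0-R(\e_j+\e_{j'})$. This
type has probability at least $q^7\gamma^2/2$, so $\Delta(t^-,\lambda)$ is negligible. Also
$\|t^-\|_1\le2\tau/q^2$. For a path type $t$, inequality \eqref{eq:mon} gives
\[
x_j(t,\lambda)+x_{j'}(t,\lambda)\ \ge\ x_j(t^-,\lambda)+x_{j'}(t^-,\lambda)-2q
\ \ge\ 1-4\Delta(t^-,\lambda)-\xi_1(\lambda)-2q .
\]
Type $t$ receives both items only if $G\notin S_1$. So it misses the pair with probability at
most $4\Delta(t^-,\lambda)+\xi_1(\lambda)+\xi_2(\lambda)+2q$.

Over all labels there are at most $m$ required pairs. By a union bound, except with a
negligible probability that does not depend on $t$, the bundle $S_1$ contains $G$, has no
label item outside $C_\lambda$, and meets every required pair. Any basic bundle containing
such an $S_1$ is regular and has label $\lambda$. Since $S_1$ meets every required pair, it
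contains all core items of that bundle. This proves (c). Let $\xi$ be the sum of the three
bounds obtained for (a), (b) and (c).
\end{proof}

\begin{lemma}\label{lem:link}
Under \eqref{eq:assume}, for every path type $t$ and labels $\lambda=(y,k)$ and
$\lambda'=(y,k+1)$,
\[
x_A(t,\lambda')\ge x_A(t,\lambda)-2\eta
-O^*\big(q+\xi(\lambda)+\xi(\lambda')+\bar\Delta(t)\big).
\]
\end{lemma}
\begin{proof}
Let $\kappa=q+\xi(\lambda)+\xi(\lambda')+\bar\Delta(t)$, and omit $t$ from the notation. Fix a
message pair $\{j,j'\}$. If the outcome is not wasteful and $G\in S_1$, then bidder~2 receives
one item of the pair. So $x_{2j}+x_{2j'}\ge1-\E\xi-4\bar\Delta(t)$ on average over labels. By
Lemma~\ref{lem:blind}, $x_{2j}+x_{2j'}\ge1-O^*(\kappa)$ at \emph{every} label. Hence
\begin{align*}
x_j(\lambda')&\le1-x_{2j}(\lambda')\le1-x_{2j}(\lambda)+O^*(\kappa)
\le x_{2j'}(\lambda)+O^*(\kappa)\\
&\le1-x_{j'}(\lambda)+O^*(\kappa)\le x_j(\lambda)+O^*(\kappa).
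\end{align*}
The five steps use, in order, disjointness, Lemma~\ref{lem:blind}, the bound just proved,
disjointness, and Lemma~\ref{lem:structure}(c). The same holds with $\lambda$ and $\lambda'$
exchanged.

Let $\bar\omega_j(\lambda)=x_{M_j^+}(\lambda)-x_{M_j^-}(\lambda)$ for $j\in[d]$. We have shown
that $\|\bar\omega(\lambda)-\bar\omega(\lambda')\|_1=O^*(\kappa)$. Take expectations in the
right half of \eqref{eq:adm} at $\lambda$ and in its left half at $\lambda'$. Since $F_{y,k}$
is linear with coefficients in $[-1,1]$, Lemma~\ref{lem:structure}(c) yields
\[
x_A(\lambda)\le F_{y,k}(\bar\omega(\lambda))+\eta+O^*(\kappa),\qquad
x_A(\lambda')\ge F_{y,k}(\bar\omega(\lambda'))-\eta-O^*(\kappa).
\]
Subtracting gives the claim.
\end{proof}

\begin{lemma}\label{lem:three}
No auction satisfies \eqref{eq:assume}.
\end{lemma}
\begin{proof}
Fix $y\in Y$ and $k\in[K]$, and let $\lambda=(y,k)$. Then
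\[
t_k-t_{k-1}=\tau\big[-(s_k-s_{k-1})\e_A+\beta_k\e_{H_k}-\beta_{k-1}\e_{H_{k-1}}\big],
\]
where the last term is absent for $k=1$. We have $H_k\in W_\lambda$ and
$H_{k-1}\notin W_\lambda$. By Lemma~\ref{lem:structure}(c), both types satisfy
$|x_{H_k}-x_A|\le\xi(\lambda)$ and $x_{H_{k-1}}\le\xi(\lambda)$. So the perturbation of $H_k$
acts as a discount on $A$, and it exceeds the extra depth by $\mu_k$. Precisely,
\eqref{eq:mon} gives
\[
\mu_k\big(x_A(t_k,\lambda)-x_A(t_{k-1},\lambda)\big)\ge-2(\beta_k+\beta_{k-1})\,\xi(\lambda).
\]
The exponentially small factor $\mu_k$ cancels by \eqref{eq:beta}, leaving
\begin{equation}\label{eq:jump}
x_A(t_k,\lambda)\ge x_A(t_{k-1},\lambda)-170\,\xi(\lambda).
\end{equation}

Start from Lemma~\ref{lem:structure}(b) at stage $1$. Alternate \eqref{eq:jump}, which advances
the type, with Lemma~\ref{lem:link}, which advances the stage. After stage $K$ use
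Lemma~\ref{lem:link} alone. For every $k>K$ we obtain
\begin{equation}\label{eq:end}
x_A\big(t_K(y),(y,k)\big)\ge1-2J\eta-O^*(\mathcal{E}(y)),\qquad
\mathcal{E}(y)=q+\sum_{k'\le J}\xi(y,k')+\sum_{i=1}^K\bar\Delta(t_i(y)).
\end{equation}

We claim that $2^{-L}\sum_{y\in Y}\mathcal{E}(y)=O^*(q)$. The terms with $\xi$ contribute at
most $J\,\E\xi$. For the other terms, fix $i$. Consider the event that the depth is drawn with
leaf $y$ and index $i$, that $Z$ is perturbed, that $H_i(y)$ is perturbed upwards, and that
nothing else is perturbed. On this event the type is $t_i(y)$. For $y\in Y$ the event has
probability at least $q^{56}2^{-L}/(2K)$ in at least one of the three instances. The events for
different $y$ are disjoint. Since $\E\Delta=O^*(\tau)$ in each instance,
\[
2^{-L}\sum_{y\in Y}\bar\Delta(t_i(y))=O^*(\tau/q^{56})=O^*(q^3),
\]
which proves the claim.

Finally we bound the utility of type $0$. At every label, \eqref{eq:level} and
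Lemma~\ref{lem:structure}(a) give $u(0,\lambda)\ge2R-\tau\xi(\lambda)$. Now let $\lambda=(y,k)$
with $y\in Y$ and $k>K$. Then $W_\lambda$ is empty, so $x_{H_K}(t_K,\lambda)\le\xi(\lambda)$.
Also $s_K=1$, so $t_K-g\ge2R\,\e_G$ in every coordinate. Two applications of \eqref{eq:ic} give
\begin{align*}
u(0,\lambda)&\ge u(t_K,\lambda)+\tau x_A(t_K,\lambda)-\tau\xi(\lambda)\\
&\ge2R\,x_G(g,\lambda)+\tau x_A(t_K,\lambda)-\tau\xi(\lambda)
\ \ge\ 2R+\tau x_A(t_K,\lambda)-2\tau\xi(\lambda).
\end{align*}
Such labels form a fraction at least $\frac{31}{32}\cdot\frac78>0.84$ of all labels. Using
\eqref{eq:end} and $J\eta=O(1/L)$, we get $\E_\lambda u(0,\lambda)\ge2R+0.83\tau$ for large $L$.
This contradicts \eqref{eq:budget}, because $mq^4R=O^*(q^3\tau)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $L$. There are
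$m\le5L^{21}$ items, one constrained-additive bidder, one additive bidder, and a finite family
of distributions under which all $2m$ values are independent and lie in $[0,1]$. For every
learner that uses at most $2^{L-5}$ samples, there is a $D$ in the family such that, with
probability at least $1/3$, the learned auction either is not truthful on the support of $D$ or
has
\[
\Rev_D<\OPT(D)-m^{-C}.
\]
\end{theorem}
\begin{proof}
Choose $C$ with $m^{-C}\le\tau/50$. Say that an auction \emph{succeeds} on $h$ if it is truthful
on the support of $D_h$ and earns at least $\OPT(D_h)-m^{-C}$. By \eqref{eq:rev} and
Lemma~\ref{lem:informed}, it then has
\[
\Loss_h\le2R+0.77\tau+O^*(q\tau)\le2R+0.8\tau .
\]

Generate the samples from randomness that does not depend on $h$. For each depth, draw a uniform
leaf and a uniform rank among its $K$ allowed indices. Fix this randomness and the learner's
coins, and let $Y$ be the set of leaves that were never drawn. Then $|Y|\ge\frac{31}{32}2^L$, and
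the samples do not depend on $h_y$ for $y\in Y$.

Partition the vectors $h$ into triples by cyclically shifting all their entries in $Y$ at once.
The learner outputs the same auction on the three members of a triple. By
Lemma~\ref{lem:three}, that auction fails on at least one of them. So the learner fails with
probability at least $1/3$ for a uniformly random $h$, and hence for some $h$.
\end{proof}

\begin{remark}
Only the distribution of a single value, that of bidder~1 for item $A$, is unknown to the
learner. Since \Informed{} is deterministic, the theorem also holds against the best
deterministic truthful auction. By contrast, polynomially many samples suffice on the same
instances if an inverse-polynomial violation of DSIC is allowed~\cite{gw}.
\end{remark}

\subsection{Random Payments and an Upper Bound}

The lower bound used perturbations to imitate payments. In the direction of~\cite{at}, payments
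imitate perturbations, and this gives a polynomial bound against a smoothed benchmark. A related
use of perturbations to preserve truthfulness appears in~\cite{dr}. For $\rho\in(0,1]$, let
$D^\rho$ be the law of $v+\zeta$, where $v\sim D$ and $\zeta$ is independent and uniform on
$[0,\rho]^{nm}$. Auctions for $D^\rho$ accept bids in $[0,2]^{nm}$.

\begin{theorem}\label{thm:smooth}
For $n$ constrained-additive bidders with independent items,
$O\big(n^2m^4\log(2nm)/(\varepsilon\rho)^2\big)$ samples suffice to learn a truthful auction
that, with probability $0.99$, has $\Rev_D\ge\OPT(D^\rho)-m\rho-\varepsilon$.
\end{theorem}
\begin{proof}
Adding $u_i(0,v_{-i})$ to $p_i(v)$ preserves \eqref{eq:ic}, does not lower revenue, and makes
$p_i\ge0$. So for smoothed distributions it suffices to consider auctions whose total payment
lies in $[0,2m]$.

Let $\hat D$ be the product of the empirical marginals, and let
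$\kappa=\varepsilon\rho/(12nm^2)$. The Dvoretzky--Kiefer--Wolfowitz inequality says that the
empirical distribution function $\hat\Phi$ of $N$ samples satisfies
$\Pr[\|\hat\Phi-\Phi\|_\infty>\kappa]\le2e^{-2N\kappa^2}$. So with probability $0.99$ all $nm$
marginals are accurate to within $\kappa$. A smoothed marginal has density
$(\Phi(t)-\Phi(t-\rho))/\rho$ on $[0,2]$. Hence $\hat D^\rho$ and $D^\rho$ are within
$2nm\kappa/\rho$ in total variation, and revenues under them differ by at most $\varepsilon/3$.
Choose a truthful auction $(x,p)$ within $\varepsilon/3$ of $\OPT(\hat D^\rho)$. It earns at
least $\OPT(D^\rho)-\varepsilon$ on $D^\rho$.

Given bids $w$, draw $\zeta$, run this auction on $w+\zeta$, and pay bidder $i$ the rebate
$\zeta_i\cdot x_i(w+\zeta)$. A bidder with values $v_i$ then has utility
$(v_i+\zeta_i)\cdot x_i(w+\zeta)-p_i(w+\zeta)$. This is the utility of type $v_i+\zeta_i$ in a
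truthful auction, so it is maximal and nonnegative at $w_i=v_i$. The rebates total at most
$m\rho$.
\end{proof}

\section{Conclusion}

We have shown that independence across items, which makes approximately truthful auctions
learnable from polynomially many samples, does not do the same for exactly truthful ones. The
obstacle is that an exponentially small perturbation of a value can grow, through the incentive
constraints of two bidders, into an inverse-polynomial discount. Several questions remain.
\begin{itemize}
\item Our instances use a feasibility constraint on one bidder to tie the helpers and the message
items to $A$. We do not know whether polynomially many samples suffice when all bidders are
additive without constraints, or when all are unit-demand.
\item We have not optimized the exponents. It would be interesting to determine the true growth
rate, and to decide whether a superpolynomial bound in $1/\varepsilon$ holds with a fixed number
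of items.
\item The revenue gap in Theorem~\ref{thm:main} is inverse polynomial. The sample complexity of
earning a fixed fraction of the DSIC optimum, such as $99\%$, is not settled by our argument.
\end{itemize}

\end{document}
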